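\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Complexity of Optimal RANDAO Manipulation\\ with General Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alpturer, Hope and Weinberg enclose the optimal reward of a RANDAO manipulator between the values of two truncated games, but do not bound the distance between these values. We determine the cost of enclosing the optimum of their game in an interval of width $\eps$, and of finding a policy whose reward lies in that interval. Cost is the number of evaluations of black-box reward functions with values in $[0,1]$. Let $\alpha$ be the stake and $\ell$ the epoch length. For fixed $\alpha<1/2$, the cost is $O(\eps^{-2})$ for every $\ell$, and this is optimal for small $\eps$ once $\ell$ exceeds a constant times $\log(1/\eps)$. For $\alpha=1/2$, small $\eps$ and $\ell\ge1/\eps$, it is $\ell\,2^{\mu/\eps+O(1/\sqrt\eps)}$ up to a factor $\log\ell$, where $\mu=0.3327\ldots$. For fixed $\alpha>1/2$ and fixed $\eps\in(0,1)$, it is exponential in $\ell$, and we find the exact exponent. Finally, for rewards given by branching programs of polynomial width and weights, which include their MEV and slashing models, we give a deterministic algorithm that is polynomial in $\ell$ and $1/\eps$ at every rational stake.
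\end{abstract}

\section{Introduction}

A Proof-of-Stake protocol needs randomness to choose its block proposers, and a participant who can bias this randomness can profit from it. In Ethereum, a participant who holds the last $t$ slots of an epoch (the \emph{tail}) may publish or withhold each of those blocks. This gives it a choice among $2^t$ outputs of the RANDAO beacon, and hence among $2^t$ future proposer schedules.

The best use of this choice was computed in \cite{AW24} when all blocks are worth the same. Alpturer, Hope and Weinberg \cite{AHW26} allow rewards to depend arbitrarily on the pattern of proposals, which captures several forms of maximal extractable value (MEV). Their main theorem \cite[Theorem~6]{AHW26} places the optimal reward between the values of two games in which tails longer than a threshold $T$ are cut off. The distance between the two values is measured numerically, for stake $\alpha\le0.35$. Their sampling bound \cite[Lemma~7]{AHW26} concerns the transitions and rewards of one fixed policy. These results do not say how much work guarantees a prescribed accuracy, or for which stakes such a guarantee is affordable.

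\textbf{We give solvers with a guaranteed accuracy at every stake, and we prove lower bounds showing that they use essentially the fewest reward evaluations possible.} The bounds agree up to a constant factor for $\alpha<1/2$, and in the leading term of the exponent for $\alpha=1/2$ and for $\alpha>1/2$. Theorem~\ref{thm:main} gives the precise statements and parameter ranges.

\subsection{Overview of Methodology}

Write $\theta=\log_2(1/\alpha)$. Among $2^t$ random schedules, the longest tail has length about $t/\theta$, unless this exceeds the epoch length $\ell$. Long tails therefore shrink when $\alpha<1/2$ and can grow when $\alpha>1/2$. The following informal examples show why growth makes the game hard to solve.

\begin{example}[Rare Rewards]
Suppose that only a $2^{-d}$ fraction of the publishing patterns pay anything. A solver needs about $2^d$ evaluations to notice them. An adversary with tail $t\ge d$ can always collect the reward, but then has only $2^{t-d}$ schedules to choose from. In effect, it buys the reward with $d$ units of tail.
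\end{example}

\begin{example}[Rebuilding the Tail]
Let $\alpha>1/2$ and $d=c\ell$. An adversary that collects at tail $\ell$ regains that tail after $k$ epochs if $(1-c)/\theta^k>1$. Rewards of density about $2^{-(1-\theta^k)\ell}$ are thus worth $1/k$ per epoch. At $\alpha=1/2$ the tail grows additively, by a constant $\mu$ per epoch on average. Rewards of density $2^{-d}$ are then worth about $\mu/d$ per epoch.
\end{example}

\paragraph{Our Methodology.}
The value of the game depends only on histograms of the rewards, and we show that it can be approximated from these histograms in polynomial time. We estimate the histograms once, in a way that is accurate for all value functions simultaneously. For $\alpha<1/2$, the error is controlled by the average number of options, which is bounded under every policy. For $\alpha\ge1/2$, it is controlled by the frequency with which an adversary can collect rare rewards. We determine this frequency asymptotically, and the strategies that attain it yield the lower bounds.

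\paragraph{Scope.}
We study the game of \cite{AHW26}, with $\ell$ as a parameter ($\ell=32$ in Ethereum). That paper justifies the game as a model of Ethereum for $\alpha<1/2$. Our results for larger stakes are statements about the game. We have not optimized constants, and we report no experiments.

\subsection{Related Work}

\paragraph{RANDAO Manipulation.}
The reduction of the state to the tail length comes from \cite{AW24}, which also analyzes the policy that always takes the longest tail. General rewards and truncation were introduced in \cite{AHW26}, the closest work to ours. Edgington \cite{Edg} observed that tails tend to shrink when the stake is below roughly one half. Forking attacks \cite{NTSL25} and manipulation of self-selection protocols \cite{FGH24} lie outside our model. Ga\v{z}i, Quader and Russell \cite{GQR25} bound grinding across the epochs of general beacons, and Lemma~\ref{lem:moment} is in the same spirit. We know of no earlier lower bound on the cost of solving the RANDAO game.

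\paragraph{Computing Optimal Policies.}
The game is a Markov decision process (MDP) with stochastic action sets \cite{BCD18}. The algorithms of that paper, and the general sample bounds for average-reward MDPs \cite{JS21,ZC24}, scale with the number of actions, which here is at least exponential in $\ell$. We use the familiar reduction from average to discounted reward, as in \cite{JS21,ZC24}. Formula \eqref{eq:product} extends the calculation of \cite{AW24}, where options are grouped by their number of missed slots.

\paragraph{Maxima and Balanced Sequences.}
When the longest tail is always taken, the number of options is a capped maximal branching process in the sense of Lamperti \cite{Lam70}. The constant $\mu$ comes from the expected maximum of geometric variables \cite{SR90}. Our strategy for $\alpha>1/2$ follows a balanced (Sturmian) sequence. Such sequences are known to solve many optimization problems \cite{Haj85,Sid11}, and series like \eqref{eq:W} describe the rotation numbers of contracted rotations \cite{LN18}. We prove the few properties of these objects that we need.

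\subsection{Main Contributions}
Rewards are normalized to $[0,1]$ throughout.
\begin{itemize}
\item We find the worst-case error of ignoring rewards at tails longer than $T$. It is $\Theta(\alpha^{T})$ for fixed $\alpha<1/2$ and $T<\ell$. It is at least $1/4$ for $\alpha\ge1/2$ and $T\le\ell-3$ (Theorem~\ref{thm:trunc}).
\item We establish three regimes for the cost of accuracy $\eps$ with black-box rewards and sufficiently long epochs. The cost is quadratic in $1/\eps$ below half the stake, exponential in $1/\eps$ at one half, and exponential in $\ell$ above one half. Both exponential rates are explicit (Theorem~\ref{thm:main}).
\item We solve the game deterministically, in time polynomial in $\ell$ and $1/\eps$ and at every rational stake, for rewards given by branching programs of polynomial width and weights (Theorem~\ref{thm:program}). This covers the concrete reward models of \cite{AHW26}.
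\end{itemize}

\subsection{Roadmap}
Section~\ref{sec:model} defines the game and the computational task. Section~\ref{sec:solve} describes the solver and states the upper and lower bounds. Section~\ref{sec:mev} treats structured rewards, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendix.

\section{Modeling RANDAO}\label{sec:model}

\subsection{Background}

\paragraph{Epochs and tails.}
Fix $\alpha\in(0,1)$ and $\ell\ge1$, and let $\theta=\log_2(1/\alpha)$. A random epoch $E\in\{0,1\}^\ell$ has independent bits, each equal to $1$ (adversarial) with probability $\alpha$. Its tail $\tail(E)$ is its number of trailing ones. The probability $\tau_s$ of tail $s$ is $(1-\alpha)\alpha^s$ for $s<\ell$, and $\alpha^\ell$ for $s=\ell$. Hence
\begin{equation}\label{eq:tails}
\tau_s\ge(1-\alpha)2^{-\theta s}\quad(0\le s\le\ell),
\qquad
\Pr[\tail(E)\ge x]\le2^{-\theta x}\quad(x\in\R).
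\end{equation}

\paragraph{Rewards.}
A reward model $\cR=(f,g)$ consists of arbitrary functions
\[
f:\{0,1\}^\ell\to[0,1],\qquad g:\{0,1\}^{\le\ell}\to[0,1].
\]
Here $g(p)$ is the reward for publishing the pattern $p$ in the tail, and $f(E)$ is the reward from the non-tail part of $E$. These are the functions $\mathsf{propose}$ and $\mathsf{next}$ of \cite{AHW26}. We may write $f$ as a function of $E$ because the non-tail part determines $E$. Reward functions that each range over an interval of length $R_{\max}$ reduce to this case, with $\eps$ replaced by $\eps/R_{\max}$.

\subsection{RANDAO Game}

\begin{quote}
\textbf{The game \cite{AHW26}.} The state is a tail length $t\in\{0,\dots,\ell\}$. In each round:
\begin{enumerate}
\item An independent random epoch $E_p$ is drawn for every $p\in\{0,1\}^t$. We call $(p,E_p)$ an \emph{option}.
\item The adversary sees all options, chooses one, and receives $g(p)+f(E_p)$.
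\item The state becomes $\tail(E_p)$.
\end{enumerate}
\end{quote}

We write $t_n$ and $z_n$ for the state and reward in round $n$, and $\OPT=\OPT(\cR)$ for the best long-run average reward. A \emph{policy} is a stationary rule for choosing an option. For $v:\{0,\dots,\ell\}\to\R$, define
\[
Bv(t)=\E\max_{p\in\{0,1\}^t}\bigl[g(p)+f(E_p)+v(\tail(E_p))\bigr].
\]
The greedy policy $\pi_v$ chooses a maximizing option, with a fixed rule for ties.

The game is a finite MDP whose actions are choice rules. All its transition probabilities are positive, because all options may have the same tail. Every policy $\pi$ therefore has a unique stationary distribution $\sigma_\pi$ and an average reward $\Gamma(\pi)$. By the theory of unichain MDPs \cite[Section~8.4]{Put94}, there is a \emph{bias} $h$ with
\begin{equation}\label{eq:bellman}
Bh=h+\OPT,
\end{equation}
and $\pi_h$ is optimal. Under any strategy, $\sum_{n<N}(z_n-\OPT)+h(t_N)$ is a supermartingale with bounded increments. In particular, pathwise and expected averages give the same optimum.

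The expected increment of $v$ vanishes in stationarity. Thus, for every $v$ and $\pi$,
\begin{equation}\label{eq:residual}
\Gamma(\pi)\le\sum_t\sigma_\pi(t)\,(Bv-v)(t),\qquad\text{with equality for }\pi=\pi_v.
\end{equation}

\begin{definition}[Solutions and their cost]
An \emph{$\eps$-solution} is a pair $(L,v)$ such that
\[
L\le\Gamma(\pi_v)\le\OPT\le L+\eps.
\]
Let $Q(\alpha,\ell,\eps)$ be the least worst-case number of evaluations of $f$ and $g$ with which a randomized algorithm returns an $\eps$-solution with probability at least $2/3$, for every reward model.
\end{definition}

As in \cite{AHW26}, the policy is represented by $v$ and consults the true rewards when it is played. The quantity $Q$ counts only the evaluations used to compute $(L,v)$.

\section{Solving the RANDAO Game}\label{sec:solve}

\subsection{Methodology}

Suppose that all rewards lie in $\{0,1/K,\dots,1\}$. The \emph{profile} of the model consists of the numbers
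\[
n_t(a)=\#\{p\in\{0,1\}^t:g(p)=a\},\qquad w_s(b)=\Pr[f(E)=b\mid\tail(E)=s].
\]
Because options are independent, the maximum in $Bv(t)$ has distribution function
\begin{equation}\label{eq:product}
x\longmapsto\prod_aF_v(x-a)^{n_t(a)},
\qquad\text{where}\quad
F_v(y)=\sum_{(s,b):\,b+v(s)\le y}\tau_s\,w_s(b).
\end{equation}
So the profile determines $B$ and $\OPT$.

We also allow profiles in which each $w_s$ is an arbitrary distribution on the grid. In the corresponding game, each option with tail $s$ carries an independent $f$-value drawn from $w_s$, which the adversary sees. Equations \eqref{eq:bellman}--\eqref{eq:product} and Lemmas~\ref{lem:span}--\ref{lem:moment} apply to these games with the same proofs.

Some transitions have probability doubly exponentially small in $\ell$. Even so, no starting state is much better than another.

\begin{lemma}\label{lem:span}
For every $\alpha$, $\ell$ and reward model, $\max h-\min h\le H:=34\ell^2$.
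\end{lemma}

\begin{lemma}\label{lem:solver}
Given a rational $\alpha$, a rational profile and $\eta\in(0,1)$, one can deterministically compute $v$ and a number $\hat\rho$ with $\|Bv-v-\hat\rho\|_\infty\le\eta$, in time polynomial in $\ell$, $K$, $1/\eta$ and the input length.
\end{lemma}

All our algorithms follow the same plan, and differ in how they carry out its first step.
\begin{quote}
\textbf{Profile solver.}
\begin{enumerate}
\item Round the rewards down to a grid, and estimate their profile.
\item Apply Lemma~\ref{lem:solver} to the estimated profile.
\item Return $v$, together with $\hat\rho$ reduced by an error allowance.
\end{enumerate}
\end{quote}

\subsection{Reward Guarantees}

\paragraph{Truncation.}
For $\alpha<1/2$, put $\kappa=(1+\theta)/2$. Then $\kappa>1$ and $2^\kappa\alpha<1$. Define
\[
C_\alpha=\Bigl(\frac{1-\alpha}{1-2^\kappa\alpha}\Bigr)^{1/(\kappa-1)}.
\]

\begin{lemma}\label{lem:moment}
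Let $\alpha<1/2$. For every $\ell$, every policy $\pi$ and every integer $T\ge0$,
\[
\sum_t\sigma_\pi(t)2^t\le C_\alpha,\qquad
\sum_{t>T}\sigma_\pi(t)\le C_\alpha\alpha^{T+1},\qquad
\sigma_\pi(0)\ge(1-\alpha)^{C_\alpha}.
\]
\end{lemma}

Obtain $\cR_T^-$ from $\cR$ by setting $g(p)=0$ when $|p|>T$ and $f(E)=0$ when $\tail(E)>T$. Obtain $\cR_T^+$ by setting the same values to $1$. Unlike the truncations of \cite{AHW26}, these leave the transitions unchanged.

\begin{theorem}\label{thm:trunc}
Let $0\le T<\ell$.
\begin{enumerate}[(a)]
\item If $\alpha<1/2$, every reward model satisfies
\[
\OPT(\cR_T^-)\le\OPT(\cR)\le\OPT(\cR_T^+)\le\OPT(\cR_T^-)+2C_\alpha\alpha^{T+1}.
\]
\item For every $\alpha$, there are two models with the same truncations whose optimal rewards differ by at least $\alpha^{T+1}$. If $\alpha\ge1/2$ and $T\le\ell-3$, they also differ by at least $1/4$.
\end{enumerate}
\end{theorem}

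Part (b) limits every method that ignores the rewards at tails longer than $T$. For $\alpha\ge1/2$ we therefore keep all tail lengths, and discard rare reward values instead.

\paragraph{Rare rewards.}
Call a model \emph{$q$-sparse} if $f$ and $g$ take values in $\{0,1\}$, and $n_t(1)\le q2^t$ and $w_s(1)\le q$ for all $t$ and $s$. Let $\varphi(q)$ be the largest optimal reward of a $q$-sparse model with the given $\alpha$ and $\ell$.

\begin{lemma}\label{lem:reduction}
For all $\alpha$, $\ell$ and $q,\eta\in(0,1)$, a $(\varphi(q)+\eta)$-solution of an arbitrary reward model can be found with probability at least $2/3$ using $O\bigl(\ell\,q^{-1}\eta^{-3}\log(2\ell/\eta)\bigr)$ evaluations. For fixed rational $\alpha$, the running time is $q^{-1}\poly(\ell,1/\eta,\log(1/q))$.
\end{lemma}

The behavior of $\varphi$ is described by the constant
\[
\mu=\sum_{k\ge1}\bigl(1-e^{-2^{-k}}\bigr)-\sum_{k\ge0}e^{-2^k}=0.3327\ldots
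\]
and, when $\alpha>1/2$ (so that $\theta<1$), by the series
\begin{equation}\label{eq:W}
W(r)=\sum_{i\ge0}\theta^{\lfloor i/r\rfloor},\qquad 0<r<1.
\end{equation}

\begin{lemma}\label{lem:rare-upper}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\alpha=1/2$. For integers $c\to\infty$, uniformly in $\ell$, we have $\varphi(2^{-c})\le(\mu+O(c^{-1/2}))/c$.
\item Fix $\alpha>1/2$, $r\in(0,1)$ and $c>1/W(r)$. Then $\limsup_{\ell\to\infty}\varphi(2^{-c\ell})\le r$.
\end{enumerate}
\end{lemma}

For the converse, consider models with $f=0$ and $g\in\{0,1\}$. A string $p$ is \emph{marked} if $g(p)=1$. A length $t\ge d$ is \emph{$d$-marked} if exactly $2^{t-d}$ strings of that length are marked.

\begin{lemma}\label{lem:rare-lower}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\alpha=1/2$, and let $b,c$ be integers with $1\le c\le b\le\ell-c$. If every length in $[b,b+c)$ is $c$-marked, then $\OPT\ge(\mu-(c+2)2^{-c})/c$.
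\item Fix $\alpha>1/2$, a rational $r\in(0,1)$ and $0<c<1/W(r)$. Let $\ell$ be sufficiently large and $d=\lfloor c\ell\rfloor$. If every length in $[d,\ell]$ is $d$-marked, then $\OPT>r$.
\end{enumerate}
\end{lemma}

\paragraph{Evaluation complexity.}
We can now state our main result.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$, and let $\eps\in(0,1)$.
\begin{enumerate}[(a)]
\item If $\alpha<1/2$, then $Q(\alpha,\ell,\eps)=O(C_\alpha^2/\eps^2)$ for every $\ell$. There are constants $\eps_\alpha,K_\alpha>0$ such that
\[
Q(\alpha,\ell,\eps)=\Theta_\alpha(\eps^{-2})\qquad\text{for }\eps\le\eps_\alpha\text{ and }\ell\ge K_\alpha\log(1/\eps).
\]
\item If $\alpha=1/2$, then for all sufficiently small $\eps$ and all $\ell\ge1/\eps$,
\[
\frac{\eps\ell}{12}\,2^{\mu/\eps}\le Q(\alpha,\ell,\eps)\le(\ell\log\ell)\,2^{\mu/\eps+O(1/\sqrt\eps)}.
\]
\item If $\alpha>1/2$, then for every fixed $\eps$,
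\[
\lim_{\ell\to\infty}\frac{\log_2Q(\alpha,\ell,\eps)}{\ell}
=\frac1{W(\eps)}
=\Bigl(\sum_{i\ge0}\bigl(\log_2\tfrac1\alpha\bigr)^{\lfloor i/\eps\rfloor}\Bigr)^{-1}.
\]
\end{enumerate}
The lower bounds hold even if the algorithm only has to output $L$ with $L\le\OPT\le L+\eps$.
\end{theorem}

For fixed rational $\alpha$, the algorithms run in time $\poly(\ell,1/\eps)$ in case (a), $\poly(\ell)2^{\mu/\eps+O(1/\sqrt\eps)}$ in case (b), and $\poly(\ell)2^{c\ell}$ for any fixed $c>1/W(\eps)$ in case (c). The exponent in (c) equals $1-\theta^k$ at $\eps=1/k$. It is continuous at every irrational $\eps$ and jumps at every rational $\eps$.

\paragraph{Comparison with \cite{AHW26}.}
The solver of \cite{AHW26} takes $\Omega(\eps^{-2})$ samples per state in each iteration, and one sample in state $T$ involves $2^T$ options. By Theorem~\ref{thm:trunc}(b), worst-case accuracy $\eps$ with $T<\ell$ requires $\alpha^{T+1}\le\eps$. Each iteration then processes $\Omega(\eps^{-2-1/\theta})$ options. For fixed $\alpha<1/2$, our solver uses $O(\eps^{-2})$ evaluations in total, and its guarantee applies to the policy it returns.

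\section{MEV Models and Results}\label{sec:mev}

The lower bounds rely on rewards that have no structure. Many natural rewards can instead be computed in one pass over the slots with little memory.

\begin{definition}[Weighted branching program]
A program of width $\omega$ for strings of length $n$ has $n+1$ layers of at most $\omega$ nodes, with a start node in the first layer. Each node outside the last layer has two edges to the next layer, labeled $0$ and $1$. Edges and last-layer nodes carry weights in $[-\Lambda,\Lambda]$. The value of a string is the total weight of its path, including the last node.
\end{definition}

\begin{theorem}\label{thm:program}
Suppose that $f$, and the restriction of $g$ to each length, are given by such programs with rational weights. For every rational $\alpha\in(0,1)$, an $\eps$-solution can be computed deterministically in time polynomial in $\ell$, $\omega$, $\Lambda$, $1/\eps$ and the input length. The polynomial does not depend on $\alpha$.
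\end{theorem}

The proof uses only approximations of the weights, so efficiently computable weights such as $k^{3/2}$ are also allowed. The theorem applies to the models of \cite{AHW26} as follows.
\begin{itemize}
\item \emph{Uniform and per-slot rewards.} The program remembers the length of the current run of misses, which determines the rollover.
\item \emph{Multi-block rewards.} The program remembers the length of the current run of proposals, and pays when the run ends. This covers the smooth and threshold models.
\item \emph{Tail slashing.} The program remembers the number of misses in the window and the sum of their positions. It charges the penalty at the last node.
\end{itemize}
Any linear combination of these has width $O(\ell^4)$. After rescaling, it is solved to additive error $\eps$ in time polynomial in $\ell$, $1/\eps$, the magnitudes of its coefficients and the input length.

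\section{Conclusion}\label{sec:conclusion}

With black-box rewards, solving the RANDAO game at a fixed stake below one half takes the same order of evaluations as estimating a single mean. From one half upward, an adversary can repeatedly spend and rebuild its tail to reach rare rewards, and the cost becomes exponential. For rewards computed by small branching programs, the game is tractable at all stakes.

\paragraph{Future work.}
At $\alpha=1/2$ our bounds differ by a factor of $(\log\ell)\,2^{O(1/\sqrt\eps)}$. The constant $C_\alpha$ diverges as $\alpha$ approaches $1/2$, and we have not determined the cost when $\alpha\to1/2$ and $\eps\to0$ together. It is also open how the threshold changes when forking is allowed.

\appendix

\section{Proofs for the Profile Solver}

Let $X_t$ be the longest tail among $2^t$ independent epochs. The \emph{longest-tail chain} moves from $t$ to a fresh copy of $X_t$. Let $Z$ be the integer-valued random variable with
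\[
\Pr[Z\ge k]=1-e^{-2^{-k}}\qquad(k\in\mathbb Z).
\]
Summing its tails gives $\E Z=\mu$, as well as
\begin{equation}\label{eq:Z}
\E\min(Z,3)=0.210\ldots>\tfrac15,\qquad \E\min(Z,0)=-0.521\ldots>-\tfrac35.
\end{equation}
Write $\preceq$ for stochastic domination. For $0\le j\le\ell$ we have $\Pr[X_t<j]=(1-\alpha^j)^{2^t}$. If $\alpha\ge1/2$, this is at most $e^{-2^{t-j}}$. If $\alpha\le1/2$, then $(1-\alpha^{j+1})^2\ge1-\alpha^j$. These two observations give
\begin{align}
\min(\ell,t+Z)&\preceq X_t &&\text{if }\alpha\ge1/2,\label{eq:up}\\
X_{t+1}&\preceq X_t+1 &&\text{if }\alpha\le1/2.\label{eq:down}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $\rho=\OPT\in[0,2]$ and $\bar h(t)=\E\max_{p\in\{0,1\}^t}h(\tail(E_p))$. The function $\bar h$ is nondecreasing. By \eqref{eq:bellman}, $h-\bar h$ takes values in $[-\rho,2-\rho]$. It therefore suffices to show that $\bar h(\ell)-\bar h(0)\le32\ell^2$. Substituting the bound on $h-\bar h$ into the definition of $\bar h$, and using monotonicity, gives
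\begin{equation}\label{eq:poisson}
\bar h(t)-\E\bar h(X_t)\in[-\rho,2-\rho].
\end{equation}

\emph{Case $\alpha\ge1/2$.} By \eqref{eq:up}, the longest-tail chain from $0$ can be coupled to hit $\ell$ no later than a random walk from $0$ with steps $\min(Z,3)$ first enters $[\ell,\infty)$. By \eqref{eq:Z} and Wald's identity, the expected time is at most $5(\ell+2)$. By \eqref{eq:poisson}, $\bar h$ increases by at most $2$ per step in expectation. Hence $\bar h(\ell)-\bar h(0)\le10(\ell+2)\le32\ell^2$.

\emph{Case $\alpha<1/2$.} Run independent longest-tail chains $U$ and $V$ from $\ell$ and $0$. Put $D=U-V$, and let $\nu$ be the first time that $D\le0$. Consider a step from states $x>y$, with primes denoting the new values. By \eqref{eq:down}, $\E D'\le D$.

We claim that $\Pr[D'\ne D]\ge1/4$. If no value of $X_y$ has probability above $2/3$, this follows by conditioning on $U'$. Otherwise let $k$ be such a value. Then $\Pr[X_{y+1}\le k]=\Pr[X_y\le k]^2>4/9$. By \eqref{eq:down}, $U'\le k+x-y-1$ with probability above $4/9$. Independently, $V'=k$ with probability above $2/3$. So $D'<D$ with probability above $8/27$, which proves the claim.

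Before time $\nu$, it follows that
\[
\E(\ell-D')^2-(\ell-D)^2=2(\ell-D)\,\E(D-D')+\E(D-D')^2\ge\tfrac14.
\]
Since $0\le(\ell-D)^2\le4\ell^2$, optional stopping gives $\E\nu\le16\ell^2$. By \eqref{eq:poisson}, $\bar h(U)-\bar h(V)$ decreases by at most $2$ per step in expectation, and it is nonpositive at time $\nu$. Hence $\bar h(\ell)-\bar h(0)\le32\ell^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
The maximum in $Bv(t)$ takes at most $(\ell+1)(2K+1)$ values, each of the form $v(s)+j/K$. The exponents in \eqref{eq:product} sum to $2^t$. Repeated squaring with $O(\ell+\log(K/\delta))$ bits therefore evaluates each product to within $\delta$. So $Bv$ can be computed to any inverse-polynomial accuracy in polynomial time.

Define $\lambda\in(0,1)$ by $(1-\lambda)/\lambda=\eta/(8H)$. The map $\lambda B$ is monotone and is a $\lambda$-contraction in the supremum norm. Its fixed point $v^*$ has norm at most $16H/\eta$. By Lemma~\ref{lem:span} we may assume $0\le h\le H$. With $\gamma=\lambda\OPT/(1-\lambda)$, equation \eqref{eq:bellman} gives
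\[
\lambda B(h+\gamma)=\lambda h+\gamma\le h+\gamma,\qquad
\lambda B(h-H+\gamma)=\lambda(h-H)+\gamma\ge h-H+\gamma.
\]
Iterating these inequalities shows that $\|v^*-\gamma\|_\infty\le H$. Therefore $Bv^*-v^*=\frac{1-\lambda}{\lambda}v^*$ is everywhere within $\eta/8$ of $\OPT$.

Iterate $\lambda B$ from $0$, with numerical error at most $(1-\lambda)\eta/16$ per step. After $O((H/\eta)\log(H/\eta))$ steps we have $v$ with $\|v-v^*\|_\infty\le\eta/8$. Then $Bv-v$ is everywhere within $3\eta/8$ of $\OPT$. Take $\hat\rho$ to be $(Bv-v)(0)$, computed to within $\eta/4$.
\end{proof}

\section{Proofs for Truncation and Stake below One Half}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Comparison with an uncapped geometric variable gives $\E2^{\kappa\tail(E)}\le A:=(1-\alpha)/(1-2^\kappa\alpha)$. Whichever option is chosen in state $t$, the next state $t'$ satisfies
\[
\E[2^{t'}\mid t]\le\E\Bigl[\Bigl(\sum_p2^{\kappa\tail(E_p)}\Bigr)^{1/\kappa}\Bigr]\le(A2^t)^{1/\kappa}.
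\]
Let $x=\sum_t\sigma_\pi(t)2^t$. Stationarity and Jensen's inequality give $x\le(Ax)^{1/\kappa}$, so $x\le C_\alpha$. The second claim follows by averaging the union bound $\Pr[t'>T\mid t]\le2^t\alpha^{T+1}$. For the third, all options have tail $0$ with probability $(1-\alpha)^{2^t}$. By convexity, the stationary average of this probability is at least $(1-\alpha)^x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
The first two inequalities in (a) hold because $\OPT$ is monotone in the rewards. The rewards of a round under $\cR_T^+$ and $\cR_T^-$ differ by $\mathbf1[t_n>T]+\mathbf1[t_{n+1}>T]$. Apply Lemma~\ref{lem:moment} to an optimal policy for $\cR_T^+$ to obtain the third.

For (b), compare the zero model with the model $f=0$, $g(p)=\mathbf1[|p|>T]$. In the latter, always publishing every block earns $\alpha^{T+1}$. Now let $\alpha\ge1/2$, and let $y$ be the stationary probability of $\{t\ge\ell-2\}$ in the longest-tail chain. In stationarity, \eqref{eq:Z} and \eqref{eq:up} give
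\[
0=\E(t'-t)\ge\E\min(\ell-t,Z)\ge\tfrac15(1-y)-\tfrac35y.
\]
So $y\ge1/4$. If $T\le\ell-3$, taking the longest tail earns at least $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Upper bound.} Set $\eta=\eps/12$, $K=\lceil1/\eta\rceil$ and $m=\lceil(6C_\alpha/\eta)^2\rceil$. Let $T$ be the least nonnegative integer with $C_\alpha\alpha^{T+1}\le\eta$, or $\ell$ if that is smaller. Then $2^T\le\alpha^{-T}\le C_\alpha/\eta$. Round all rewards down to multiples of $1/K$, and form a profile as follows.
\begin{itemize}
\item For $t\le T$, evaluate $g$ on all of $\{0,1\}^t$.
\item For $s\le T$, evaluate $f$ on $m_s=\lceil m\tau_s\rceil$ independent epochs conditioned on tail $s$. Let $\hat w_s$ be the empirical distribution.
\item Set all rewards at tails longer than $T$ to zero.
\end{itemize}
This takes at most $2^{T+1}+m+T+1=O(C_\alpha^2/\eps^2)$ evaluations. Let $\hat B$ be the operator of this profile.

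Let $d_s$ be the integral over $[0,1]$ of the absolute difference between the distribution functions of $\hat w_s$ and of the true rounded distribution $w_s$. At each point this difference has mean zero and variance at most $1/(4m_s)$, so $\E d_s\le1/(2\sqrt{m_s})$. For $\Delta=\sum_{s\le T}\tau_sd_s$ we obtain
\[
\E\Delta\le\frac1{2\sqrt m}\sum_{s\ge0}\alpha^{s/2}\le\frac2{\sqrt m}.
\]
By Markov's inequality, $\Delta\le\eta/C_\alpha$ with probability at least $2/3$. Assume that this holds.

Couple the options of the rounded and estimated games so that their tails agree. Given a tail $s\le T$, couple their $f$-values by quantiles, so that the expected absolute difference is $d_s$. Changing the $f$-values changes the maximum by at most the sum of the absolute changes. Truncating $g$ changes it by at most $\mathbf1[t>T]$, and rounding by at most $2\eta$. Hence, simultaneously for all $v$,
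\[
|Bv(t)-\hat Bv(t)|\le2\eta+\mathbf1[t>T]+2^t\bigl(\Delta+\Pr[\tail(E)>T]\bigr).
\]
By Lemma~\ref{lem:moment}, the right side has average at most $5\eta$ under every $\sigma_\pi$. Apply Lemma~\ref{lem:solver} to $\hat B$ with accuracy $\eta$. Then \eqref{eq:residual} gives $\Gamma(\pi_v)\ge\hat\rho-6\eta$ and $\OPT\le\hat\rho+6\eta$. Return $L=\hat\rho-6\eta$ and $v$.

\emph{Lower bound.} Let $g=0$, and let $f$ be $\{0,1\}$-valued and vanish on epochs with positive tail. The profile is determined by $x=\Pr[f(E)=1\mid\tail(E)=0]$. Write $B_x$ and $\rho(x)$ for its operator and optimal reward, and let $h$ be its bias. For $x'>x$ we have $B_{x'}h\ge B_xh$. In state $0$ there is only one option, so the difference there is $(1-\alpha)(x'-x)$. Apply \eqref{eq:residual} and Lemma~\ref{lem:moment} to the policy that is greedy for $h$ in the game $x'$. This gives
\[
\rho(x')\ge\rho(x)+\beta(x'-x),\qquad\text{where }\beta=(1-\alpha)^{C_\alpha+1}.
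\]

Let $\delta=2\eps/\beta$, and take $\eps$ small enough that $\delta\le1/4$. On the epochs with tail $0$, draw the values of $f$ as independent bits, all with mean $1/2-\delta$ or all with mean $1/2+\delta$. Each such epoch has conditional probability at most $(1-\alpha)^{\ell-1}$, so $x$ has variance at most $(1-\alpha)^{\ell-1}/4$. For suitable $K_\alpha$ and $\ell\ge K_\alpha\log(1/\eps)$, Chebyshev's inequality puts $x$ within $\delta/2$ of its mean with probability at least $19/20$.

Put $\rho_0=\rho(1/2-\delta/2)$. On that event, $\OPT\le\rho_0$ in the first case and $\OPT\ge\rho_0+2\eps$ in the second. Testing whether $L>\rho_0$ thus identifies either case with probability at least $2/3-1/20>3/5$. Each new evaluation reveals at most one independent bit, whose two laws have Kullback--Leibler divergence $O(\delta^2)$. By the chain rule and Pinsker's inequality, $\Omega(\delta^{-2})$ evaluations are necessary.
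\end{proof}

\section{Proofs for Rare Rewards}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Set $\xi=\eta/8$, $K=\lceil1/\xi\rceil$ and $q'=q/(4K)$. Round the rewards down to multiples of $1/K$. Consider $2(\ell+1)$ \emph{sources}: the value of $g$ on a uniform string of each length, and the value of $f$ on a random epoch conditioned on each tail. A \emph{class} is a source together with a nonzero grid value. Its mass $x$ is the probability that the source produces that value.

Take $m=\lceil3\xi^{-2}(q')^{-1}\ln(12K(\ell+1))\rceil$ samples from each source, and let $\hat x$ be the empirical mass of a class. By Bernstein's inequality, the bound
\[
|\hat x-x|\le\xi\max(x,q')
\]
fails with probability at most $2\exp(-m\xi^2q'/3)$. It therefore holds for all $2K(\ell+1)$ classes with probability at least $2/3$. Assume that it does.

Call a class \emph{heavy} if $\hat x\ge2q'$, and \emph{light} otherwise. A heavy class has $x\ge q'$, and hence
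\[
(1-2\xi)x\le\frac{\hat x}{1+\xi}\le x.
\]
A light class has $x\le4q'$. The light classes of one source thus have total mass at most $q$, so the indicators of belonging to a light class form a $q$-sparse model. Let $\cR^\circ$, with operator $B^\circ$, be the rounded model with all light values replaced by zero. Running an optimal policy for $\cR$ in $\cR^\circ$ and in the sparse model shows that
\begin{equation}\label{eq:split}
\OPT(\cR)\le\OPT(\cR^\circ)+\varphi(q)+2\xi.
\end{equation}

Form a profile by giving each heavy $f$-class the mass $\hat x/(1+\xi)$, and each heavy $g$-class of length $t$ the count $\lceil2^t\hat x/(1+\xi)\rceil$. Assign everything else the value zero. The true count $2^tx$ is an integer, so each heavy class receives between $1-2\xi$ times its true size and its true size. We claim that the operator $\hat B$ of this profile satisfies
\begin{equation}\label{eq:erase}
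B^\circ v-4\xi\le\hat Bv\le B^\circ v\le Bv\qquad\text{for all }v.
\end{equation}
To see this, draw the options of $\cR^\circ$. In each heavy $g$-class, set to zero the values on a uniformly random subset of the required size. Independently, set each option's $f$-value to zero with the probability required by its class. For every choice of the subsets, the result has the estimated profile. Erasing values never raises the maximum. The originally best option loses each of its two rewards with probability at most $2\xi$, and each is at most $1$. This proves \eqref{eq:erase}.

Apply Lemma~\ref{lem:solver} to $\hat B$ with accuracy $\xi$, and put $L=\hat\rho-\xi$. By \eqref{eq:residual} and \eqref{eq:erase}, $\Gamma(\pi_v)\ge L$ and $\OPT(\cR^\circ)\le L+6\xi$. By \eqref{eq:split}, $\OPT(\cR)\le L+\varphi(q)+\eta$. The number of evaluations is $2(\ell+1)m$, and the time bound follows from Lemma~\ref{lem:solver}.
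\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare-upper}]
Consider state $t$ of a $q$-sparse model. For $j\in\{0,1,2\}$ and real $x$, a union bound and \eqref{eq:tails} give
\begin{equation}\label{eq:count}
\Pr[\text{some option has reward $j$ and tail at least $x$}]\le2q^j\,2^{t-\theta x}.
\end{equation}
The factor $2$ accounts for the two ways of obtaining reward $1$.

\emph{Part (a).} Here $\theta=1$ and $q=2^{-c}$. Let $k=\lceil\sqrt c\rceil$ and $d=c-3k$, which is positive for large $c$. Define $\psi(t)=\sqrt{t^2+k^2}$. For $t\ge0$,
\[
t\le\psi(t)\le t+k,\qquad 0\le\psi'(t)\le\min(1,t/k),\qquad \psi''(t)\le1/k.
\]
Put $v=\psi/d$. By \eqref{eq:residual}, it suffices to prove that $d\,(Bv-v)(t)\le\mu+O(1/k)$ for all $t$.

Let $Y$ be the maximum of $dj+s-t+2k$ over the options with reward $j\ge1$, where $s$ is the option's tail. Set $Y=-\infty$ if there are none. For an integer $y\ge1$, \eqref{eq:count} gives
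\[
\Pr[Y\ge y]\le\sum_{j=1}^2 2\cdot2^{2k-y-(c-d)j}\le4\cdot2^{-k-y}.
\]
Hence $\E Y^+\le4\cdot2^{-k}$. Couple $X_t\le\tilde X$, where $\tilde X$ is the maximum of $2^t$ uncapped geometric tails. Put $D=\tilde X-t$ and $G=\psi(\tilde X)-\psi(t)$. An option with reward $j$ and tail $s$ contributes $dj+\psi(s)-\psi(t)$ to the maximum defining $d\,(Bv-v)(t)$. This is at most $G$ if $j=0$, and at most $Y-k$ otherwise. Therefore
\[
d\,(Bv-v)(t)\le\E\max(G,-k)+\E Y^+.
\]
We have $|G|\le|D|$ and $\max(G,-k)\le G+G^2/k$. Taylor's theorem then gives
\[
\E\max(G,-k)\le\psi'(t)\,\E D+\frac{3}{2k}\E D^2.
\]
For integers $i\ge0$, $\Pr[D\ge i]\le2^{-i}$ and $\Pr[D<-i]\le e^{-2^i}$. So $\E D^2=O(1)$, uniformly in $t$.

For $x\in[0,1]$ we have $(1-x)^ne^{nx}\ge(1-x^2)^n\ge1-nx^2$. Using this with $n=2^t$ and $x=2^{-j}$,
\[
\E\tilde X\le\sum_{j\ge1}\bigl(1-e^{-2^{t-j}}\bigr)+2^{-t}\sum_{j\ge1}4^{t-j}e^{-2^{t-j}}.
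\]
The first sum equals $t+\mu+\sum_{i\ge t}e^{-2^i}$, and the second sum is bounded uniformly in $t$. Thus $\E D\le\mu+O(2^{-t})$, and $\psi'(t)\,\E D\le\mu+O(t2^{-t}/k)=\mu+O(1/k)$. This proves (a).

\emph{Part (b).} Define
\begin{equation}\label{eq:balanced}
a_j=\lceil(j+1)r\rceil-\lceil jr\rceil\in\{0,1\}.
\end{equation}
This is the number of integers $i\ge0$ with $\lfloor i/r\rfloor=j$. Hence $W(r)=\sum_j\theta^ja_j$, and $a_0+\dots+a_{k-1}=\lceil kr\rceil$. By summation by parts, $\sum_{j<J}\theta^jx_j$ is a nondecreasing function of the partial sums $x_0+\dots+x_{k-1}$ for $1\le k\le J$.

Choose $J$ with $c\sum_{j<J}\theta^ja_j>1$. Fix a $2^{-c\ell}$-sparse model and a policy. Call round $n$ \emph{good} if
\[
c\ell z_n+\theta t_{n+1}\le t_n+\sqrt\ell.
\]
By \eqref{eq:count}, summed over $j$, each round is bad with probability at most $6\cdot2^{-\sqrt\ell}$. If rounds $n,\dots,n+J-1$ are all good, multiplying their inequalities by $1,\theta,\dots,\theta^{J-1}$ and adding gives
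\[
c\sum_{j<J}\theta^jz_{n+j}\le1+\frac1{(1-\theta)\sqrt\ell}<c\sum_{j<J}\theta^ja_j
\]
for large $\ell$. So for some $1\le k\le J$, the integer $z_n+\dots+z_{n+k-1}$ is less than $\lceil kr\rceil$, and therefore less than $kr$.

Partition time into blocks from left to right. If the next $J$ rounds are good, take a block of length $k\le J$ with reward below $kr$. Otherwise take a single round, whose reward is at most $2$. Each bad round accounts for at most $J$ blocks of the second kind. The expected reward of the first $N$ rounds is thus at most $(N+J)(r+12J\,2^{-\sqrt\ell})$. It follows that $\varphi(2^{-c\ell})\le r+12J\,2^{-\sqrt\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare-lower}]
\emph{Part (a).} Let $I=[b,b+c)$. In state $t$, take the longest tail among a fixed set of $2^{u(t)}$ patterns, where
\[
u(t)=\begin{cases}t&t<b,\\ t-c&t\in I,\\ b&t\ge b+c.\end{cases}
\]
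For $t\in I$ use the marked patterns. This policy earns at least $\sigma(I)$, where $\sigma$ is its stationary distribution.

Let $t,t'$ be consecutive states in stationarity. Since $u\le b$, we have $\Pr[t\ge b+j]\le2^{-j}$ for $j\ge0$. Therefore
\[
\E[t-u(t)]=c\,\sigma(I)+\E\bigl[(t-b)\mathbf1[t\ge b+c]\bigr]\le c\,\sigma(I)+(c+1)2^{-c}.
\]
Since $\ell-u\ge c$, \eqref{eq:up} gives $\E[t'-u(t)]\ge\E\min(c,Z)\ge\mu-2^{-c}$. The claim follows from $\E t'=\E t$.

\emph{Part (b).} Let $P$ be the denominator of $r$. The sequence \eqref{eq:balanced} has period $P$, sums to $rP$ over a period, and has $a_0=1$. Put $y_n=\sum_{j\ge0}\theta^ja_{n+j}$, so that $y_n=a_n+\theta y_{n+1}$. Since $\lceil(n+k)r\rceil-\lceil nr\rceil\le\lceil kr\rceil$, summation by parts gives $y_n\le W(r)$.

Let $\zeta=1-cW(r)>0$, and define target tails $s_n=\lceil(cy_n+\zeta)\ell\rceil\le\ell$. Then $s_P=s_0$, and $s_n\ge d$ whenever $a_n=1$. Moreover,
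\begin{equation}\label{eq:slack}
s_n-da_n-\theta s_{n+1}\ge(1-\theta)\zeta\ell-1.
\end{equation}

Start in state $s_0$ and play at most $P$ rounds. In round $n$, the \emph{eligible} options are the marked ones if $a_n=1$, and all options otherwise. The rules, in order of priority, are:
\begin{enumerate}
\item In round $0$, if an eligible option has tail $s_0$, take it and stop. Call this a \emph{shortcut}.
\item Take an eligible option with tail $s_{n+1}$.
\item If there is none, take any option and stop. Call this a \emph{failure}.
\end{enumerate}
There are $2^{s_n-da_n}$ eligible options in round $n$. By \eqref{eq:tails} and \eqref{eq:slack}, the probability $\beta$ of failure satisfies
\[
\beta\le P\exp\bigl(-(1-\alpha)2^{(1-\theta)\zeta\ell-1}\bigr).
\]
A shortcut has probability at least $\tau_{s_0}\ge(1-\alpha)\alpha^\ell$.

Let $N\le P$ be the number of rounds played. The sum $\sum_{n<N}(z_n-r)$ equals $1-r$ after a shortcut, is at least $-P$ after a failure, and is nonnegative otherwise. Unless there is a failure, $t_N=s_0$. Suppose that $\OPT\le r$. Optional stopping for the supermartingale following \eqref{eq:bellman}, together with Lemma~\ref{lem:span}, gives
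\[
(1-r)(1-\alpha)\alpha^\ell-P\beta\le\E\sum_{n<N}(z_n-\OPT)\le h(s_0)-\E h(t_N)\le34\ell^2\beta.
\]
This is false for large $\ell$, because $\beta$ is doubly exponentially small. Hence $\OPT>r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Both lower bounds use the following observation. Suppose that a random model with $f=0$ and $g\in\{0,1\}$ always has $\OPT>\eps$, and marks each fixed string with probability at most $\gamma$. Then
\begin{equation}\label{eq:needle}
Q(\alpha,\ell,\eps)\ge\frac1{3\gamma}.
\end{equation}
Indeed, a correct output has $L\le0$ on the zero model and $L>0$ on the random model. Runs on the two models with the same coins must therefore differ with probability at least $1/3$. They agree unless a string evaluated in the run on the zero model is marked, which has probability at most $Q\gamma$.

\emph{Part (b).} Let $c=\lceil\mu/\eps+C/\sqrt\eps\rceil$ for a large absolute constant $C$. For small $\eps$, Lemma~\ref{lem:rare-upper}(a) gives $\varphi(2^{-c})\le\eps-\eps^2$. Lemma~\ref{lem:reduction} with $q=2^{-c}$ and $\eta=\eps^2$ proves the upper bound.

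For the lower bound, let $c=\lfloor\mu/\eps\rfloor-1$ and $J=\lfloor\ell/c\rfloor-1$. Since $\mu<1/3$ and $\eps\ell\ge1$, we have $J\ge3\eps\ell-2\ge\eps\ell$. Choose $b$ uniformly from $\{c,2c,\dots,Jc\}$. For each $t\in[b,b+c)$, mark a uniformly random set of $2^{t-c}$ strings of length $t$, and mark nothing else. We have $c\eps\le\mu-\eps$, and $(c+2)2^{-c}<\eps$ for small $\eps$. So $\OPT>\eps$ by Lemma~\ref{lem:rare-lower}(a). Now \eqref{eq:needle} with $\gamma=2^{-c}/J$ gives $Q\ge\eps\ell\,2^c/3\ge\eps\ell\,2^{\mu/\eps}/12$.

\emph{Part (c).} The $i$th term of \eqref{eq:W} is at most $\theta^i$. It is left-continuous in $r$, and continuous at irrational $r$. By uniform convergence, $W$ has both continuity properties.

Fix $c>1/W(\eps)$. By left-continuity there is $r\in(0,\eps)$ with $c>1/W(r)$. Put $\eta=(\eps-r)/2$. For large $\ell$, Lemma~\ref{lem:rare-upper}(b) gives $\varphi(2^{-c\ell})\le\eps-\eta$. Lemma~\ref{lem:reduction} then gives $Q=O(2^{c\ell}\ell\log\ell)$.

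Now fix $0<c<1/W(\eps)$. There is a rational $r\in[\eps,1)$ with $c<1/W(r)$: take $r=\eps$ if $\eps$ is rational, and use continuity otherwise. Let $d=\lfloor c\ell\rfloor$, and mark a uniformly random set of $2^{t-d}$ strings of each length $t\in[d,\ell]$. For large $\ell$, Lemma~\ref{lem:rare-lower}(b) gives $\OPT>r\ge\eps$. Hence $Q\ge2^d/3$ by \eqref{eq:needle}. Letting $c$ tend to $1/W(\eps)$ from each side completes the proof.
\end{proof}

\section{Proof for Structured Rewards}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
Let $K=\lceil8(\ell+1)/\eps\rceil$. Replace each weight $x$ by a multiple of $1/K$ in $[x-2/K,x]$, and replace negative path totals by zero. Every value of $f$ and $g$ now lies in $\{0,1/K,\dots,1\}$, and has decreased by at most $\eps/4$. The new operator $B'$ therefore satisfies $B'v\le Bv\le B'v+\eps/2$.

We compute the new profile exactly by the standard dynamic program over layers. For $g$, record the number of prefixes that reach each node with each accumulated weight. There are $O(\ell(\Lambda K+1))$ possible accumulated weights. For $f$, also record the current number of trailing ones, and propagate probabilities instead of counts. This gives the joint law of the tail and the reward, and hence each $w_s$. All numbers have polynomial bit length.

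Apply Lemma~\ref{lem:solver} to $B'$ with accuracy $\eps/4$, and put $L=\hat\rho-\eps/4$. Then $L\le Bv-v\le L+\eps$ in every state. By \eqref{eq:residual}, $(L,v)$ is an $\eps$-solution.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHW26} K.~Alpturer, N.~Hope and S.~M. Weinberg. RANDAO manipulation in the presence of MEV. arXiv:2610.02143, 2026.

\bibitem{AW24} K.~Alpturer and S.~M. Weinberg. Optimal RANDAO manipulation in Ethereum. In \emph{Advances in Financial Technologies}, 2024. arXiv:2409.19883.

\bibitem{BCD18} C.~Boutilier, A.~Cohen, A.~Daniely, A.~Hassidim, Y.~Mansour, O.~Meshi, M.~Mladenov and D.~Schuurmans. Planning and learning with stochastic action sets. arXiv:1805.02363, 2018.

\bibitem{Edg} B.~Edgington. \emph{Upgrading Ethereum}, section ``Randomness''. \url{https://eth2book.info}.

\bibitem{FGH24} M.~V.~X. Ferreira, A.~Ganesh, J.~Hourigan, H.~Huh, S.~M. Weinberg and C.~Yu. Computing optimal manipulations in cryptographic self-selection proof-of-stake protocols. arXiv:2406.15282, 2024.

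\bibitem{GQR25} P.~Ga\v{z}i, S.~Quader and A.~Russell. Taming iterative grinding attacks on blockchain beacons. Cryptology ePrint Archive, Paper 2025/1974.

\bibitem{Haj85} B.~Hajek. Extremal splittings of point processes. \emph{Mathematics of Operations Research} 10, 1985.

\bibitem{JS21} Y.~Jin and A.~Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. arXiv:2106.07046, 2021.

\bibitem{Lam70} J.~Lamperti. Maximal branching processes and `long-range percolation'. \emph{Journal of Applied Probability} 7, 1970.

\bibitem{LN18} M.~Laurent and A.~Nogueira. Rotation number of contracted rotations. \emph{Journal of Modern Dynamics} 12, 2018.

\bibitem{NTSL25} \'A.~Nagy, J.~Tapolcai, I.~A. Seres and B.~Lad\'oczki. Forking the RANDAO: Manipulating Ethereum's distributed randomness beacon. Cryptology ePrint Archive, Paper 2025/037.

\bibitem{Put94} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

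\bibitem{Sid11} N.~Sidorov. Optimizing properties of balanced words. arXiv:1108.3639, 2011.

\bibitem{SR90} W.~Szpankowski and V.~Rego. Yet another application of a binomial recurrence. Order statistics. \emph{Computing} 43, 1990.

\bibitem{ZC24} M.~Zurek and Y.~Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477, 2024.

\end{thebibliography}

\end{document}
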